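# Equilibrium Selection by Heavy Ball Momentum in Min-Max Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized min-max games have manifolds of Nash equilibria, and convergence theory does not say which of them an algorithm finds. We answer this question for the alternating heavy ball method with momentum $\beta\in(-1,0)$, in smooth games of any dimension whose Hessian at equilibrium consists of the players' interaction alone. As isotropic gradient noise tends to zero, the iterates converge to a Langevin diffusion on the equilibrium manifold. We obtain its stationary law in closed form at every stable step size. For small steps the density is proportional to $S^{-(1-\beta)/(2|\beta|)}$, where $S$ is the product of the nonzero singular values of $\nabla_{xy}f$. Momentum therefore sets an inverse temperature, and as $\beta\uparrow0$ it selects the *globally flattest* equilibria. For the extra-gradient and optimistic methods, the stationary law is exactly uniform. We also show that $\beta=-1/3$ is the threshold below which the diffusion reaches the edge of stability. Finally, for a linear-quadratic GAN we prove that selection also occurs without noise, from almost every initial point, and survives as the step size tends to zero.

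## 1 Introduction

Heavy ball momentum (Polyak, 1964) does different jobs in minimization and in min-max games. In minimization, it speeds up a descent that would converge anyway. In a game dominated by interaction, gradient flow circles the equilibrium, and negative momentum with alternating updates supplies the missing damping (Gidel et al., 2019).

Feng et al. (2025) derived continuous-time models of this method and used them to argue a thesis on implicit regularization: smaller momentum steers trajectories toward regions where the slope $\|\nabla_xf\|^2+\|\nabla_yf\|^2$ is small. The slope vanishes at every equilibrium, so this thesis cannot tell one equilibrium from another. Yet when the players are overparameterized, the equilibria form a manifold along which the curvature of $f$ varies. This leads to the following question:

*When a min-max game has many equilibria, which one does momentum select?*

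One might expect momentum to be irrelevant for a small step size $h$, as it is in minimization, because the regularizing terms in those models are of order $h$. However, the damping is only of order $h|\beta|$. The regularizing terms therefore act for a time of order $1/(h|\beta|)$, which suggests a total effect of order $1/|\beta|$ however small $h$ is. We prove that this effect occurs and compute it.

### 1.1 Summary of Contributions

- **An exact selection law.** We find the slow dynamics of the noisy discrete algorithm along the equilibrium manifold, at finite step size (Theorem 3.1). Under isotropic noise, both players descend the *same* sharpness penalty, and the stationary law is an explicit Gibbs measure (Theorem 4.1). *Larger* momentum gives flatter equilibria, and $\beta\uparrow0$ gives the globally flattest ones (Corollary 4.2).
- **A separation from extra-gradient and optimism.** For these methods the two players' penalties have opposite signs (Proposition 3.2). They have no preference among equilibria under isotropic noise. When only the critic is noisy, they make the generator *sharper* (Corollary 4.5).
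- **A momentum threshold.** When the step size is stable on only a bounded part of the manifold, the slow dynamics stay in that part forever if $\beta\ge-1/3$. If $\beta<-1/3$, they generically reach its boundary in finite time (Theorem 4.4).
- **Selection without noise.** In a linear-quadratic GAN, the method converges from almost every initial point once $h$ is small. As $h\to0$, its limit is given by a gradient flow of sharpness, stopped at a time that increases from $0$ to $\infty$ with $\beta$ (Theorem 5.1).

### 1.2 Related Works

**Momentum and Regularization in Games.** Convergence of alternating negative momentum is known for bilinear games (Gidel et al., 2019; Zhang & Yu, 2020) and for smooth convex-concave games (Shugart et al., 2026). The closest works to ours are Rosca et al. (2021), Feng et al. (2025), and the extension to Adam by Feng et al. (2026). They derive modified equations with local error bounds and draw qualitative conclusions about gradient norms, but they do not identify a selected equilibrium. Neither do the SDE models of Compagnoni et al. (2024). Shugart & Altschuler (2025) show that their step size schedule selects the nearest equilibrium of a bilinear game, and leave the nonbilinear case open. To our knowledge, no selection law for momentum in nonlinear games was previously known.

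**Hidden Bilinear Games.** Vlatakis-Gkaragkounis et al. (2019) introduced games that are bilinear in the outputs of nonlinear models. They found conserved energies and periodic orbits of gradient flow in such games. Section 5 starts from an energy of this kind. Tracking how discretization breaks a conservation law is an idea used in minimization by Kunin et al. (2021) and Papazov et al. (2024).

**Slow Dynamics near Manifolds of Minima.** Noise-driven motion toward flat minima was studied by Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022), the last building on Katzenberger (1991). We take the limit of small noise at a fixed step size from this literature; see in particular Cowsik et al. (2022) for momentum, and also Shalova et al. (2024). For isotropic noise and small steps, the stationary density on a manifold of minima is proportional to the inverse square root of the product of the nonzero Hessian eigenvalues (Hwang, 1980; Wojtowytsch, 2021). Fixed momentum does not change the small-step limiting dynamics (Wang et al., 2024). The existence of a slow diffusion in our setting is thus to be expected. What is new is its explicit form and the consequences of that form.

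### 1.3 Organization

Section 2 fixes the setting, and Section 3 gives the slow dynamics. Section 4 analyzes the equilibria they select. Section 5 treats the noiseless algorithm. Longer proofs are in the appendices.

## 2 Preliminaries

**Min-Max Games.** We consider $\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}f(x,y)$ with $f$ smooth. We write $z=(x,y)$, $V=(-\nabla_xf,\nabla_yf)$ and $B=\nabla_{xy}f$.

**Assumption 2.1.** There are closed smooth submanifolds $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Y\subset\mathbb R^{d_2}$, both of codimension $k\ge1$, such that $\mathcal M=\mathcal X\times\mathcal Y$ has positive dimension and, at every point of $\mathcal M$,
$$\nabla f=0,\qquad \nabla_x^2f=0,\qquad \nabla_y^2f=0,\qquad \operatorname{rank}B=k.$$

This is the purely interacting case of the regime studied by Feng et al. (2025). It holds for every hidden bilinear game
$$f(x,y)=F(x)^\top G(y),\qquad \mathcal M=F^{-1}(0)\times G^{-1}(0),$$
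where $F$ and $G$ are smooth maps into $\mathbb R^k$ that attain $0$ as a regular value, and $d_1+d_2>2k$. In such a game, every point of $\mathcal M$ is a Nash equilibrium. For example, $F$ can be the error of an arbitrary smooth generator in $k$ moments, and $G$ the critic's weights on those moments.

**Sharpness.** Let $\sigma_1\ge\dots\ge\sigma_k>0$ be the nonzero singular values of $B$ at $m\in\mathcal M$. The nonzero eigenvalues of $\nabla^2f(m)$ are $\pm\sigma_j$, so the $\sigma_j$ measure how fast the slope grows away from $m$. We call
$$S(m)=\sigma_1(m)\cdots\sigma_k(m)$$
the *sharpness* of $m$.

**Algorithms.** The noise is $e_n=(e_n^x,e_n^y)=\epsilon(\sqrt{T_1}\,\xi_n,\sqrt{T_2}\,\zeta_n)$ with $T_1,T_2\ge0$. The vectors $(\xi_n,\zeta_n)$ are i.i.d. and centered, have identity covariance, and are either bounded or Gaussian. The alternating heavy ball method is
$$\begin{aligned}x_{n+1}&=x_n-h\nabla_xf(x_n,y_n)+\beta(x_n-x_{n-1})+e_n^x,\\ y_{n+1}&=y_n+h\nabla_yf(x_{n+1},y_n)+\beta(y_n-y_{n-1})+e_n^y,\end{aligned}\tag{Alt-HB}$$
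with $z_{-1}=z_0$. Throughout, $-1<\beta<0$, and "larger momentum" means that $\beta$ is closer to zero.

The simultaneous heavy ball method does not converge on bilinear games (Gidel et al., 2019; Zhang & Yu, 2020). We therefore compare Alt-HB with the extra-gradient method (Korpelevich, 1976) and the optimistic method (Daskalakis et al., 2018):
$$z_{n+1}=z_n+hV\big(z_n+hV(z_n)+e_n'\big)+e_n,\tag{EG}$$
$$z_{n+1}=z_n+2g_n-g_{n-1},\qquad g_n=hV(z_n)+e_n,\qquad g_{-1}=0.\tag{OG}$$
Here $(e_n')$ is an independent copy of $(e_n)$.

**Stable Region.** Set $\tau_*=2(1+\beta)$ for Alt-HB, $\tau_*=1$ for EG, and $\tau_*=1/\sqrt3$ for OG. Each method is linearly stable in the directions normal to $\mathcal M$ exactly where $h\sigma_1<\tau_*$ (Appendix A.2). We fix a connected component $\Omega$ of $\{m\in\mathcal M:h\sigma_1(m)<\tau_*\}$. Its boundary is the *edge of stability*.

**Notation.** The symbols $\nabla_{\mathcal X},\Delta_{\mathcal X}$ denote the Riemannian gradient and Laplacian of $\mathcal X$, and likewise for $\mathcal Y$ and $\mathcal M$. The *lifetime* of a diffusion on $\Omega$ is the time at which it leaves all compact subsets of $\Omega$.

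We say that the iterates *converge to a diffusion* $Z$ if $\Omega$ is exhausted by relatively compact open sets $\Omega_j$ with the following property. As $\epsilon\to0$, the process $z_{\lfloor t/\epsilon^2\rfloor}$, stopped when its nearest point on $\mathcal M$ leaves $\Omega_j$, converges in law to $Z$ stopped on leaving $\Omega_j$. The topology is that of uniform convergence on bounded time intervals. If $Z$ has infinite lifetime, the unstopped processes then converge too.

## 3 Continuous-Time Models on the Equilibrium Manifold

Over $\epsilon^{-2}$ steps, the iterates stay close to $\mathcal M$ but travel a distance of order one along it. We describe this motion by generators of the form
$$\mathcal L=\frac{\kappa^2}{2}\big(T_1\Delta_{\mathcal X}+T_2\Delta_{\mathcal Y}\big)-\nabla_{\mathcal X}R_1\cdot\nabla_{\mathcal X}-\nabla_{\mathcal Y}R_2\cdot\nabla_{\mathcal Y}.\tag{1}$$
Player $i$ descends the implicit penalty
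$$R_i=\sum_{j=1}^k r_i(h\sigma_j),\qquad\text{where}\quad \tau\,r_i'(\tau)=w_i(\tau).$$
A positive weight $w_i$ means that player $i$ seeks flatter equilibria.

**Theorem 3.1.** *Let Assumption 2.1 hold, and fix $h>0$ and $z_0\in\Omega$. The iterates of Alt-HB converge to the diffusion with generator (1), where $\kappa=1/(1-\beta)$ and*
$$w_{1,2}(\tau)=\frac{1+\beta}{2(1-\beta)}\left[\frac{(1+\beta)(T_1+T_2)}{|\beta|(\tau_*^2-\tau^2)}\pm\frac{(1-\beta)(T_1-T_2)}{2(1-\beta)^2(1+\beta)-|\beta|\tau^2}\right].\tag{2}$$
*If $T_1+T_2>0$, both weights are positive on $(0,\tau_*)$.*

**Proposition 3.2.** *The same convergence holds for EG and OG, with $\kappa=1$, $w_2=-w_1$, and*
$$w_1^{\rm EG}(\tau)=\frac{(T_1-T_2)(1-\tau^2)}{4-3\tau^2+\tau^4},\qquad w_1^{\rm OG}(\tau)=\frac{T_1-T_2}{4+13\tau^2+9\tau^4}.$$

Both results are proved in Appendix A. They involve no expansion in $h$, and the singular values may be repeated or cross.

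Under EG and OG, the game induced on $\mathcal M$ is again zero-sum: if one player flattens the equilibrium, the other sharpens it. Under Alt-HB both players flatten it, with a strength of order $1/|\beta|$.

## 4 Analysis of Equilibrium Selection

### 4.1 The Stationary Law

For Alt-HB, define
$$\gamma=\frac{1-\beta}{4|\beta|}\in\Big(\frac12,\infty\Big),\qquad \Theta=\prod_{j=1}^k\left(\frac{4(1+\beta)^2}{h^2\sigma_j^2}-1\right).$$

**Theorem 4.1.** *Let $T_1=T_2=1$. The limiting diffusion of Alt-HB has generator*
$$\mathcal L=\frac1{2(1-\beta)^2}\big(\Delta_{\mathcal M}+\gamma\,\nabla_{\mathcal M}\log\Theta\cdot\nabla_{\mathcal M}\big).$$
*If $\Omega$ is compact, the law of this diffusion converges in total variation, as $t\to\infty$, to*
$$\mu_{h,\beta}(dm)\ \propto\ \prod_{j=1}^k\left(\frac{4(1+\beta)^2}{h^2\sigma_j(m)^2}-1\right)^{\frac{1-\beta}{4|\beta|}}\operatorname{vol}(dm).\tag{3}$$

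The proof is in Appendix B. Momentum appears in the exponent of (3), while the step size does not.

**Corollary 4.2.** *Let $\mathcal M$ be compact and connected, and let $T_1=T_2=1$.*

1. *As $h\to0$, the law $\mu_{h,\beta}$ converges to $\mu_\beta\propto S^{-(1-\beta)/(2|\beta|)}\operatorname{vol}$.*
2. *Unless $S$ is constant, its mean under $\mu_\beta$ is strictly decreasing in $\beta$. As $\beta\uparrow0$, the law $\mu_\beta$ concentrates on the global minimizers of $S$.*
3. *For EG and OG, at every step size that is stable on all of $\mathcal M$, the limiting diffusion is Brownian motion and its stationary law is uniform.*

*Proof.* Part 1 follows because $(h/\tau_*)^{2k}\Theta\to S^{-2}$ uniformly. For part 2, $\gamma$ increases to $\infty$ as $\beta\uparrow0$, and
$$\frac{d}{d\gamma}\mathbb E_{\mu_\beta}S=-2\operatorname{Cov}_{\mu_\beta}(S,\log S)<0.$$
Concentration follows by comparing the densities on $\{S\ge\min S+2\delta\}$ and on the nonempty open set $\{S<\min S+\delta\}$. Part 3 is Proposition 3.2 with $T_1=T_2$. ∎

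The small-step stationary densities can be compared through $D$, the product of the absolute values of the nonzero Hessian eigenvalues. In our games $D=S^2$.

| Method | Stationary density |
|---|---|
| EG or OG in a game | constant |
| Heavy ball in minimization (Section 1.2) | $D^{-1/2}$ |
| Alt-HB in a game | $D^{-(1-\beta)/(4\lvert\beta\rvert)}$ |

Every negative momentum gives a larger exponent than minimization does, and the exponent is unbounded as $\beta\uparrow0$.

**Remark 4.3.** Corollary 4.2 is compatible with the thesis of Feng et al. (2025), although it points the other way. Appendix A.2 shows that the stationary linearized fluctuations around an equilibrium have mean slope
$$\mathbb E\big[\|\nabla_xf\|^2+\|\nabla_yf\|^2\big]=\big(4k\gamma+O(h^2)\big)\,\epsilon^2/h^2.$$
So smaller momentum does lower the slope. But the same number $\gamma$ is the inverse temperature in (3). For a given noise level and small steps, *momentum that lowers the slope weakens the preference for flat equilibria by the same factor.*

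### 4.2 The Edge of Stability

A step size that is stable at the initial equilibrium need not be stable at sharper ones. The density (3) vanishes at the edge of stability, so the drift repels the iterates from it. Momentum decides whether this repulsion is strong enough.

**Theorem 4.4.** *Consider Alt-HB with $T_1=T_2=1$, and let $\Omega$ be bounded with nonempty boundary.*

1. *If $-1/3\le\beta<0$, the limiting diffusion has infinite lifetime, and its law converges to (3) on $\Omega$.*
2. *Let $-1<\beta<-1/3$. Suppose that at some point of $\partial\Omega$, the singular value $\sigma_1$ is simple and $\nabla_{\mathcal M}\sigma_1\ne0$. Then the limiting diffusion almost surely reaches the edge of stability in finite time.*

The proof is in Appendix B. The threshold is independent of the game, its dimension and the step size. Smaller momentum damps small-step oscillations more strongly, yet in the long run it is smaller momentum that lets noise carry the iterates to the edge of stability.

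### 4.3 Noise in the Critic Only

In the moment-matching game $f=y^\top F(x)$, estimating the target moments from samples adds noise only to the gradient of $y$. If the features are whitened, this is the case $T_1=0$.

**Corollary 4.5.** *Let $f=y^\top F(x)$ satisfy Assumption 2.1 with $\mathcal Y=\{0\}$, and let $T_1=0$, $T_2=1$. The limiting motion is the deterministic flow $\dot x=-\nabla_{\mathcal X}R_1$. The penalty $R_1$ is increasing in each $\sigma_j$ for Alt-HB, and decreasing in each $\sigma_j$ for EG and OG. As $h\to0$, the vector field tends to*
$$-\frac{1+\beta}{8|\beta|(1-\beta)^2}\,\nabla_{\mathcal X}\log S\quad\text{for Alt-HB},\qquad +\frac14\,\nabla_{\mathcal X}\log S\quad\text{for EG and OG}.$$

This follows by substitution in Theorem 3.1 and Proposition 3.2.

## 5 Implicit Regularization without Noise

The preceding results start on $\mathcal M$ and let the noise vanish at fixed $h$. We now remove the noise, fix an initial point that may be far from $\mathcal M$, and let $h\to0$. Consider
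$$f(x,y)=yF(x),\qquad F(x)=\tfrac12x^\top Qx-1,\qquad y\in\mathbb R,\tag{4}$$
with $Q$ symmetric positive definite. This is a linear-quadratic GAN of the kind considered by Nagarajan & Kolter (2017). A linear generator with latent covariance $Q/2$ learns a unit variance against a quadratic critic.

The equilibria are the points $(u,0)$ with $u$ on the ellipsoid $\mathcal X=\{F=0\}$, and their sharpness is $\sigma(u)=\|Qu\|$. Every $x\neq0$ can be written uniquely as $e^{rQ}u$ with $r\in\mathbb R$ and $u=u(x)\in\mathcal X$. The point $u_0=u(x_0)$ is where gradient flow on the loss $F^2$ would take $x_0$. Let $\phi_s$ be the flow of $-\nabla_{\mathcal X}(\sigma^2/2)$ on $\mathcal X$.

**Theorem 5.1.** *Let $\epsilon=0$. Suppose that $z_0$ is not an equilibrium, that $x_0$ is not an eigenvector of $Q$, and that $x_0$ has a nonzero component in the lowest eigenspace of $Q$. For each $\beta\in(-1,0)$ and all sufficiently small $h$, Alt-HB converges to an equilibrium $(x_\infty(h,\beta),0)$, and*
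$$\lim_{h\to0}x_\infty(h,\beta)=\phi_{s(\beta)}(u_0).$$
*The time $s(\beta)>0$ is strictly increasing in $\beta$. It tends to $0$ as $\beta\downarrow-1$ and to $\infty$ as $\beta\uparrow0$. Hence the limiting sharpness is strictly decreasing in $\beta$, and*
$$\lim_{\beta\uparrow0}\ \lim_{h\to0}\ \sigma\big(x_\infty(h,\beta)\big)=\min_{\mathcal X}\sigma.$$
*EG also converges for small $h$. As $h\to0$, its limit tends to $(\phi_s(u_0),0)$ for some $s<0$, which is strictly sharper than $(u_0,0)$.*

The proof is in Appendix C. If $Q$ is not a multiple of the identity, the hypotheses hold for almost every $z_0$. Over any bounded interval of gradient-flow time, all these algorithms approach the same periodic orbit as $h\to0$. Their final equilibria nevertheless remain a positive distance apart.

## 6 Conclusions and Future Directions

In purely interacting games, momentum determines which equilibrium alternating updates select, and this effect survives at arbitrarily small step sizes. Negative momentum close to zero damps oscillations slowly but favors the flattest equilibria. The extra-gradient and optimistic methods do not share this preference.

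The results have several limits. The stationary laws are those of the limiting diffusion, so $\epsilon\to0$ is taken before $t\to\infty$, and we give no mixing rates. The closed forms require noise that is isotropic for each player and vanishing diagonal Hessian blocks on $\mathcal M$. The noiseless theorem covers only the games (4). Extending it to several interacting modes would require averaging through resonances. It also remains to test whether the selected sharpness affects the quality of trained GANs.

## A Proof of Theorem 3.1 and Proposition 3.2

### A.1 Proof Overview

Near $\mathcal M$, each algorithm splits to first order into $k$ copies of itself on the scalar games $\sigma_jxy$. The drift along $\mathcal M$ depends on just two stationary moments of each copy. These are the means $c_1$ and $c_2$ of the product $xy$ at the points where players 1 and 2 evaluate their gradients (for EG, at the extrapolated point).

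Appendix A.2 computes these moments. Appendix A.3 proves convergence to (1) with
$$w_1(\tau)=\kappa\tau c_1(\tau),\qquad w_2(\tau)=-\kappa\tau c_2(\tau).\tag{5}$$

### A.2 The Scalar Bilinear Game

In this subsection $f=\sigma xy$, $\tau=h\sigma>0$ and $\epsilon=1$.

**Stability of Alt-HB.** This is a special case of the analysis of Zhang & Yu (2020); we include the short argument. The characteristic polynomial is
$$\chi(\lambda)=(\lambda-1)^2(\lambda-\beta)^2+\tau^2\lambda^3.$$
With $\lambda=e^s$, the equation $\chi=0$ becomes $2\sinh(s/2)(1-\beta e^{-s})=\pm i\tau$. For small $\tau$, two roots are near $\beta$, and the other two have
$$s=\pm i\kappa\tau+\beta\kappa^3\tau^2+O(\tau^3).$$
All four therefore lie inside the unit circle.

A root $e^{i\theta}$ on the circle forces $1-\beta e^{-i\theta}$ to be real. Since $\chi(1)\ne0$, that root is $-1$, and then $\tau=\tau_*$. So the method is stable for $\tau<\tau_*$. For $\tau\ge\tau_*$ it is not, because $\chi(-1)=\tau_*^2-\tau^2\le0$.

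**Moments of Alt-HB.** Let $p,q$ be the players' latest increments, and let primes denote the next step:
$$p'=\beta p-\tau y+e^x,\quad x'=x+p',\qquad q'=\beta q+\tau x'+e^y,\quad y'=y+q'.$$
In the stationary state, $c_1=\mathbb E[xy]$ and $c_2=\mathbb E[x'y]$. Put $K_1=\mathbb Ep^2$ and $K_2=\mathbb Eq^2$. The variables $x-p$, $x$ and $x+p'$ have equal second moments, and likewise for $y$. Hence
$$\mathbb E[xp]=-\mathbb E[xp']=K_1/2,\qquad \mathbb E[yq]=-\mathbb E[yq']=K_2/2.$$
Multiplying the equation for $p'$ by $x$, and the equation for $q'$ by $y$, gives
$$\tau c_1=\tfrac{1+\beta}2K_1,\qquad \tau c_2=-\tfrac{1+\beta}2K_2.\tag{6}$$
Multiplying them instead by $q$ and by $p'$ gives
$$\mathbb E[p'q]=\beta\mathbb E[pq]-\tau K_2/2,\qquad \mathbb E[pq]=\beta\mathbb E[p'q]+\tau K_1/2.$$
Therefore
$$\mathbb E[pq]=\frac{\tau(K_1-\beta K_2)}{2(1-\beta^2)},\qquad \mathbb E[p'q]=-\frac{\tau(K_2-\beta K_1)}{2(1-\beta^2)}.$$
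Stationarity also gives
$$\begin{aligned}\mathbb E[p'y]&=c_2-c_1,&\quad \mathbb E[py]&=c_2-c_1+\mathbb E[pq],\\ \mathbb E[x'q']&=c_1-c_2,&\quad \mathbb E[x'q]&=c_1-c_2+\mathbb E[p'q].\end{aligned}$$

Now multiply $p'-\beta p=-\tau y+e^x$ by $p'+\beta p$, and multiply $q'-\beta q=\tau x'+e^y$ by $q'+\beta q$. Taking expectations, we obtain for $\{i,j\}=\{1,2\}$
$$(1-\beta^2)K_i=\frac{(1+\beta)^2}2(K_1+K_2)-\frac{\beta\tau^2(K_i-\beta K_j)}{2(1-\beta^2)}+T_i.$$
The sum and difference of these two equations give
$$K_1+K_2=\frac{2(1+\beta)(T_1+T_2)}{|\beta|(\tau_*^2-\tau^2)},\qquad K_1-K_2=\frac{2(1-\beta)(T_1-T_2)}{2(1-\beta)^2(1+\beta)-|\beta|\tau^2}.$$
For $\tau<\tau_*$, the last denominator exceeds $(1+\beta)(2+6\beta^2)>0$. Together with (5) and (6), this gives (2).

To see that the weights are positive, subtract the coefficient of $T_1-T_2$ in the bracket of (2) from that of $T_1+T_2$. Over the product of the denominators, the numerator is $2(1-\beta)(1+\beta)^3+2\beta^2\tau^2>0$.

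For Remark 4.3, the update equations give
$$\tau\mathbb Ey^2=\beta\mathbb E[py]-\mathbb E[p'y],\qquad \tau\mathbb Ex^2=\mathbb E[x'q']-\beta\mathbb E[x'q].$$
When $T_1=T_2=1$, it follows that $\tau^2\mathbb Ex^2=\tau^2\mathbb Ey^2=2\gamma+O(\tau^2)$. Summing over the $k$ modes gives the stated slope.

**EG and OG.** Here $c_1=c_2$. Identify $(x,y)$ with $z=x+iy$. Then $hV=i\tau z$, $xy=\frac12\operatorname{Im}z^2$, and $\mathbb Ee^2=T_1-T_2=:T$.

For EG, the query point is $\hat z=(1+i\tau)z+e'$. The next iterate is $\lambda z+i\tau e'+e$, where $\lambda=1+i\tau-\tau^2$. Since $|\lambda|^2=1-\tau^2+\tau^4$, stability means $\tau<1$. In the stationary state,
$$\mathbb E\hat z^2=T+(1+i\tau)^2\,\frac{T(1-\tau^2)}{1-\lambda^2}=T+\frac{iT(1-\tau^2)(1+i\tau)}{\tau(2-\tau^2+i\tau)}.$$
Thus $\tau c_1=\frac\tau2\operatorname{Im}\mathbb E\hat z^2=w_1^{\rm EG}(\tau)$.

For OG, the characteristic roots are $\frac12\big(1+2i\tau\pm\sqrt{1-4\tau^2}\big)$, so stability means $\tau<1/\sqrt3$. Put $u_n=z_n-g_{n-1}$, so that $u_{n+1}=u_n+g_n$, and let $\Gamma=\mathbb Eg_n^2$. Stationarity gives
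$$\mathbb E[u_ng_{n-1}]=\Gamma/2,\qquad i\tau\,\mathbb E[u_nz_n]=\mathbb E[u_ng_n]=-\Gamma/2.$$
Hence $\mathbb Ez_n^2=\Gamma(i+3\tau)/(2\tau)$. Also $\Gamma=T-\tau^2\mathbb Ez_n^2$. Solving these two equations,
$$\mathbb Ez_n^2=\frac{T(i+3\tau)}{\tau(2+3\tau^2+i\tau)},$$
and $\tau c_1=\frac\tau2\operatorname{Im}\mathbb Ez_n^2=w_1^{\rm OG}(\tau)$.

### A.3 Convergence to the Diffusion

We use the perturbed test function method (Kushner, 1984). Describe each algorithm by a position $\bar z_n$ and a memory $v_n$:

- For Alt-HB, $v_n=z_n-z_{n-1}$ and $\bar z_n=z_n+\beta\kappa v_n$.
- For OG, $v_n=g_{n-1}$ and $\bar z_n=z_n-v_n$.
- For EG, $\bar z_n=z_n$ and there is no memory.

In all three cases,
$$\bar z_{n+1}=\bar z_n+\kappa h\big(-\nabla_xf(z_n^{(1)}),\ \nabla_yf(z_n^{(2)})\big)+\kappa e_n.\tag{7}$$
The query points $z_n^{(i)}$ are smooth functions of $\bar z_n$, $v_n$ and the current noise. They equal $m$ when $\bar z_n=m\in\mathcal M$ and the memory and noise vanish.

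Put $\rho=\epsilon^{3/4}$, so that $\rho^3=o(\epsilon^2)$. We may assume that the noise is $O(\rho)$. Indeed, in the Gaussian case we replace $(\xi_n,\zeta_n)$ by zero whenever its norm exceeds $\epsilon^{-1/4}$. This keeps the mean zero and multiplies the covariance by $1-o(1)$. With probability tending to one, it changes none of the first $O(\epsilon^{-2})$ steps.

**Step 1: The iterates stay near $\mathcal M$.** Differentiating $\nabla f=0$ along $\mathcal M$ and counting dimensions gives $T\mathcal X=\ker B^\top$ and $T\mathcal Y=\ker B$. If $B=\sum_j\sigma_ja_jb_j^\top$ is a singular value decomposition, the normal space of $\mathcal M$ is therefore spanned by the vectors $(a_j,0)$ and $(0,b_j)$.

Let $\pi$ be the nearest-point projection onto $\mathcal M$. Define the slow and fast variables
$$m_n=\pi(\bar z_n),\qquad \psi_n=(\bar z_n-m_n,\ v_n).$$
Fix a compact neighborhood $\mathcal K\subset\Omega$ of $z_0$, and stop when $m_n$ leaves $\mathcal K$. All estimates below are uniform up to that time. Linearizing at $m=m_n$ gives
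$$\psi_{n+1}=A_m\psi_n+D_m\mathbf e_n+O\big((\|\psi_n\|+\rho)^2\big).\tag{8}$$
Here $\mathbf e_n$ collects the noise of step $n$. The matrices $A_m,D_m$ are the derivatives of the update, with the position component projected onto the normal space. For $A_m$ we also apply this projection to the input. Both matrices are smooth in $m$.

In singular vector coordinates, the linear system splits into $k$ scalar games with $\tau=h\sigma_j$, together with separate tangential coordinates. A tangential memory coordinate obeys $v'=\beta v+e$ for Alt-HB and $v'=e$ for OG. Distinct blocks are driven by uncorrelated noises. By Appendix A.2, $A_m$ has spectral radius less than one on $\Omega$.

The norm $\|\psi\|_m^2=\sum_{l\ge0}\|A_m^l\psi\|^2$ depends smoothly on $m$. On $\mathcal K$, the matrix $A_m$ contracts it by a fixed factor $\theta<1$. Since $m_{n+1}-m_n=O(\|\psi_n\|+\rho)$,
$$\|\psi_{n+1}\|_{m_{n+1}}\le\theta\|\psi_n\|_{m_n}+C\rho+C(\|\psi_n\|+\rho)^2.$$
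As $\psi_0=0$, induction gives $\psi_n=O(\rho)$ for small $\epsilon$. In particular, $z_n-m_n=O(\rho)$.

**Step 2: The increment of a test function.** Let $\varphi\in C_c^\infty(\Omega)$ and $\tilde\varphi=\varphi\circ\pi$. At $m\in\mathcal M$, the gradient of $\tilde\varphi$ is the tangent vector $(t_1,t_2)=(\nabla_{\mathcal X}\varphi,\nabla_{\mathcal Y}\varphi)$. Its Hessian vanishes on pairs of normal vectors and equals the Riemannian Hessian of $\varphi$ on pairs of tangent vectors.

Write $\delta^{(i)}=z_n^{(i)}-m$ with $m=m_n$. The linear part of the gradient term in (7) is a multiple of $(-B\delta_y^{(1)},B^\top\delta_x^{(2)})$, which is normal. The diagonal blocks of $\nabla^2f$ vanish identically on $\mathcal M$, so for every tangent vector $t$ and every $\delta$,
$$\tfrac12\nabla^3f[t,\delta,\delta]=\delta_x^\top(\partial_tB)\,\delta_y.$$
We apply this with $t=(t_1,0)$ and $t=(0,t_2)$. With $P$ the tangential projection, Taylor expansion at $m$ gives
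$$\begin{aligned}\varphi(m_{n+1})-\varphi(m_n)={}&-\kappa h\,\delta_x^{(1)\top}(\partial_{t_1}B)\delta_y^{(1)}+\kappa h\,\delta_x^{(2)\top}(\partial_{t_2}B)\delta_y^{(2)}\\&+\tfrac{\kappa^2}2\nabla^2\tilde\varphi[Pe_n,Pe_n]\\&+\kappa\nabla\tilde\varphi\cdot e_n+\kappa\nabla^2\tilde\varphi[\nu,Pe_n]+O(\rho^3).\end{aligned}\tag{9}$$
Here $\nu$ is the linearized normal component of $\bar z_{n+1}-m$. Within the stated error, each $\delta^{(i)}$ may also be replaced by its linearization.

The vector $\nu$ is linear in $\psi_n$ and in the normal components of the current noise, which are uncorrelated with $Pe_n$. The two explicit terms on the last line thus have conditional mean zero. Writing $\mathbb E_n$ for expectation given the past, we obtain
$$\mathbb E_n[\varphi(m_{n+1})-\varphi(m_n)]=q_m(\psi_n)+\epsilon^2\ell(m)+o(\epsilon^2),$$
where $q_m$ is a quadratic form, and both $q_m$ and $\ell(m)$ are smooth in $m$.

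**Step 3: Averaging the fast variable.** Let $\hat q_m(\psi)=\sum_{l\ge0}q_m(A_m^l\psi)$, so that $\hat q_m(\psi)-\hat q_m(A_m\psi)=q_m(\psi)$. Define
$$\Phi_n=\varphi(m_n)+\hat q_{m_n}(\psi_n)=\varphi(m_n)+O(\rho^2).$$
By (8),
$$\mathbb E_n[\Phi_{n+1}-\Phi_n]=\epsilon^2\ell(m)+\mathbb E\,\hat q_m(D_m\mathbf e)+o(\epsilon^2).$$
The middle term is the mean of $q_m$ under the stationary law of the linear system frozen at $m$. Thus the right side is the stationary mean of (9), up to $o(\epsilon^2)$.

By the block structure in Step 1, in that stationary state
$$\mathbb E\big[\delta_x^{(i)}\delta_y^{(i)\top}\big]=\epsilon^2\sum_jc_i(h\sigma_j)\,a_jb_j^\top+o(\epsilon^2).$$
For smooth $r$ and tangent $t$, we also have
$$\partial_t\sum_jr(h\sigma_j)=h\sum_jr'(h\sigma_j)\,a_j^\top(\partial_tB)b_j.$$
This holds at repeated singular values too. Indeed, since $B$ has constant rank on $\mathcal M$, the sum is locally $\operatorname{tr}g(B^\top B)$ for a smooth $g$ vanishing near zero, and $d\operatorname{tr}g(X)=\operatorname{tr}(g'(X)\,dX)$.

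Combining these formulas yields
$$\mathbb E_n[\Phi_{n+1}-\Phi_n]=\epsilon^2\mathcal L\varphi(m_n)+o(\epsilon^2),\tag{10}$$
with $\mathcal L$ given by (1) and (5).

**Step 4: Passing to the limit.** Apply (10) to functions that agree with the coordinates near $\mathcal K$. Up to an error $O(\rho^2)$, the stopped process $m_n$ is the sum of a drift with increments $O(\epsilon^2)$ and a martingale. The martingale increments are $\kappa Pe_n+O(\rho^2)$, so they have size $O(\rho)$ and conditional variance $O(\epsilon^2)$. The processes $m_{\lfloor t/\epsilon^2\rfloor}$ are therefore tight, and their limit points are continuous.

By (10), every limit point solves the martingale problem for $\mathcal L$ until it leaves the interior of $\mathcal K$. This stopped problem has a unique solution, because $\mathcal L$ generates an SDE with smooth coefficients (Ethier & Kurtz, 1986, Chapters 4 and 5).

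Finally, take a continuous proper function $\Omega\to[0,\infty)$. For all but countably many levels, the exit time from the open sublevel set is almost surely continuous at the limiting path. Choosing the sets $\Omega_j$ among these, and $\mathcal K$ to be a neighborhood of $\overline{\Omega_j}$, completes the proof. ∎

## B Proof of Theorems 4.1 and 4.4

For $T_1=T_2=1$, formula (2) reads
$$w_1=w_2=\kappa^2\gamma\,\frac{\tau_*^2}{\tau_*^2-\tau^2}=-\frac{\kappa^2\gamma}2\,\tau\frac d{d\tau}\log\Big(\frac{\tau_*^2}{\tau^2}-1\Big).$$
We may therefore take $R_1=R_2=-\frac12\kappa^2\gamma\log\Theta$, which gives the generator in Theorem 4.1. For the remaining claims we use a standard criterion.

**Lemma B.1** (Grigor'yan, 2006; Fukushima et al., 2011, Sections 1.5–1.6). *Let $\Omega$ be a connected Riemannian manifold, not necessarily complete, and let $\mu$ have smooth positive density $\varrho$. The minimal semigroup $P_t$ of $\Delta+\nabla\log\varrho\cdot\nabla$ is symmetric in $L^2(\mu)$ and has a smooth positive kernel. For compact $\mathcal K$, put*
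$$\operatorname{cap}\mathcal K=\inf\Big\{\int\|\nabla\chi\|^2d\mu:\ \chi\text{ Lipschitz with compact support},\ \chi=1\text{ on }\mathcal K\Big\}.$$
*If all compact sets have zero capacity, the diffusion is recurrent and has infinite lifetime. Otherwise $\int_0^\infty P_t\mathbf 1_{\mathcal K}\,dt$ is finite for every compact $\mathcal K$.*

We apply this with $\mu=\mu_{h,\beta}$. The function $\Theta$ is smooth on $\mathcal M$, since it is rational in the coefficients of the characteristic polynomial of $B^\top B$. It is positive on $\Omega$ and zero on $\partial\Omega$. Since $\overline\Omega$ is compact, $\mu$ can be normalized to a probability measure.

**Infinite lifetime.** If $\Omega$ is compact, take $\chi=1$. Otherwise suppose that $\beta\ge-1/3$, which is equivalent to $\gamma\ge1$. For each regular value $t>0$ of $\Theta$, the divergence theorem gives
$$\int_{\Omega\cap\{\Theta=t\}}\|\nabla\Theta\|=-\int_{\Omega\cap\{\Theta>t\}}\Delta\Theta\le C.$$
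For small $\delta$, let $\chi_\delta$ be $\log(\Theta/\delta^2)/\log(1/\delta)$, clipped to $[0,1]$. It has compact support in $\Omega$ and equals one on $\{\Theta\ge\delta\}$. By the coarea formula,
$$\int\|\nabla\chi_\delta\|^2d\mu\le\frac{C'}{\log^2(1/\delta)}\int_{\delta^2}^{\delta}t^{\gamma-2}\,dt\le\frac{C'}{\log(1/\delta)}\longrightarrow0.$$
So all compact sets have zero capacity, and $P_t1=1$.

**Convergence to $\mu$.** By the spectral theorem, $P_tg$ converges in $L^2(\mu)$ to a function with zero gradient. That function is constant, and it equals $\int g\,d\mu$ because $P_t1=1$. By contraction, the convergence extends to $L^1(\mu)$. Applying it to the density of the law at time one gives convergence in total variation. This proves Theorem 4.1 and part 1 of Theorem 4.4.

**Finite lifetime.** Let $\gamma<1$. At the boundary point in the hypothesis, $\nabla\Theta\ne0$. Using $\Theta$ as a coordinate there, we find a box $(0,t_1]\times\mathcal B$ inside $\Omega$, with $\mathcal B$ a closed ball. If $\chi$ has compact support and equals one on $\{t_1\}\times\mathcal B$, then on each coordinate line the Cauchy–Schwarz inequality gives
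$$1\le\int_0^{t_1}|\partial_t\chi|^2\,t^\gamma\,dt\ \int_0^{t_1}t^{-\gamma}\,dt.$$
The last integral is finite. Integrating over $\mathcal B$ shows that $\{t_1\}\times\mathcal B$ has positive capacity.

By Lemma B.1, the time averages of $P_t\mathbf 1_{\mathcal K}$ tend to zero for every compact $\mathcal K$. The survival probability under $\mu$ is nonincreasing in $t$, and by symmetry it satisfies
$$\int P_t1\,d\mu\le\int P_t\mathbf 1_{\mathcal K}\,d\mu+\mu(\Omega\setminus\mathcal K).$$
Average over time, use dominated convergence, and let $\mathcal K\uparrow\Omega$. This shows that the survival probability tends to zero.

The lifetime is thus almost surely finite from $\mu$-almost every starting point. Since $P_1$ has a kernel, the same holds from every starting point. At its lifetime the diffusion leaves all compact subsets of $\Omega$, so $h\sigma_1\to\tau_*$. ∎

## C Proof of Theorem 5.1

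Gradient flow for (4) conserves $u(x)$ and an energy. We compute how the algorithm changes these two quantities, average over the periodic orbits, and then control the final approach to equilibrium uniformly in $h$. Let $q_-$ and $q_+$ be the extreme eigenvalues of $Q$.

### C.1 The Two Flows

**Gradient flow.** The function $r\mapsto F(e^{rQ}x)$ increases from $-1$ to $\infty$ with positive derivative, so $x=e^{rQ}u$ defines smooth coordinates on $\{x\neq0\}$. Put
$$U=\tfrac14\big(\|x\|^2-\|u\|^2\big)-r,\qquad H=\tfrac12y^2+U.$$
At fixed $u$, we have $\partial_rU=F$ and $\partial_r^2U=\|Qx\|^2>0$. Also $U=0$ at $r=0$, and $U\to\infty$ as $|r|\to\infty$. The flow $\dot z=V(z)$ becomes
$$\dot u=0,\qquad \dot r=-y,\qquad \dot y=\partial_rU.$$
Thus $u$ and $H$ are conserved, and each level set of $(u,H)$ with $H>0$ is a periodic orbit. The sublevel sets of $H$ are compact, and on each of them $H\asymp r^2+y^2\asymp\|V\|^2$.

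Write $\langle\cdot\rangle$ for the time average over an orbit. Averages of smooth functions are smooth in $(u,H)$ for $H>0$. Along the flow,
$$\tfrac d{dt}\,y^3=3y^2F,\qquad \tfrac d{dt}\,f=F^2-y^2\|Qx\|^2.$$
Hence $\langle y^2F\rangle=0$, and we may define $\omega^2(u,H)$ by
$$\langle F^2\rangle=\langle y^2\|Qx\|^2\rangle=\omega^2\langle y^2\rangle.$$
We have $2q_-(F+1)\le\|Qx\|^2\le2q_+(F+1)$. For $H\le1$ we also have $\|Qx\|^2=\sigma^2(u)+\ell(u)F+O(H)$ for some function $\ell$, because $F$ can replace $r$ as a coordinate. Multiplying these relations by $y^2$ and averaging gives
$$2q_-\le\omega^2\le2q_+,\qquad |\omega^2-\sigma^2|\le2cH,\tag{11}$$
where $c>0$ depends only on $Q$. The second bound extends to $H\ge1$ because $\omega^2$ and $\sigma^2$ are bounded.

**The sharpness flow.** Let $g=\nabla_{\mathcal X}(\sigma^2/2)$. On $\mathcal X$, the derivative $Du$ is the orthogonal projection onto the tangent space. Since $e^{sQ^2}$ commutes with $e^{rQ}$,
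$$Du(x)[Qx]=0,\qquad Du(x)[Q^2x]=g(u).\tag{12}$$
Consequently $\phi_s(u_0)=u(e^{-sQ^2}u_0)$. Its component in the eigenspace of $q$ is that of $u_0$ multiplied by $e^{q(\alpha(s)-qs)}$, for some scalar $\alpha(s)$.

The lowest component is nonzero and stays bounded, so $\alpha(s)\le q_-s+C$. All other components therefore decay exponentially. It follows that $\sigma^2(\phi_s(u_0))$ tends exponentially to $2q_-=\min_{\mathcal X}\sigma^2$. The critical points of $\sigma$ on $\mathcal X$ are the eigenvectors of $Q$. Since $u_0$ is not one, $\sigma(\phi_s(u_0))$ is strictly decreasing in $s\in\mathbb R$.

### C.2 One Step of the Algorithm

Let $J=DV$, and let $N$ be the matrix obtained from $J$ by keeping only its lower left block. Define
$$(\eta,a,\iota)=\Big(\frac h{1-\beta},\ \frac{1+\beta}{2(1-\beta)},\ 1\Big)\ \text{for Alt-HB},\qquad (\eta,a,\iota)=\Big(h,-\frac12,0\Big)\ \text{for EG}.$$
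In both cases $b:=a-\iota/2$ is negative. Write $V_n=V(z_n)$, $d_n=z_{n+1}-z_n$, and
$$E=\eta V+\eta^2\big(\iota N-(a-\tfrac12)J\big)V.$$

**Lemma C.1.** *There is $\theta<1$ such that, for small $h$ and while the iterates stay in a fixed sublevel set of $H$,*
$$d_n=E(z_n)+O(\varepsilon_n\|V_n\|),\qquad \varepsilon_n=h\theta^n+h^3.$$

The lemma refines the local error estimate of Feng et al. (2025) by the factor $\|V_n\|$. That factor lets us sum the errors over infinitely many steps.

*Proof.* For EG this is Taylor's formula. For Alt-HB,
$$d_n=\beta d_{n-1}+h\big(V_n+N(z_n)d_n+O(\|d_n\|^2)\big).$$
Let $M=2/(1-|\beta|)$, and suppose that $\|d_{n-1}\|\le Mh\|V_n\|$, as holds for $n=0$. Estimating the $x$-step first and then the $y$-step gives
$$\|d_n\|\le(M-1+O(h))\,h\|V_n\|,\qquad \|V_{n+1}\|=(1+O(h))\|V_n\|.$$
So the supposition holds for all $n$ by induction.

Put $\rho_n=d_n-E(z_n)$. For $n\ge1$, both $d_{n-1}$ and $d_n$ equal $\eta V_n+O(\|\rho_{n-1}\|+h^2\|V_n\|)$. Also
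$$E(z_{n-1})=E(z_n)-\eta J(z_n)d_{n-1}+O(h^3\|V_n\|).$$
Substitute these into the recursion, and use the identity $(1-\beta)E=hV+h\eta NV-\beta\eta^2JV$. The result is
$$\rho_n=\beta\rho_{n-1}+O\big(h\|\rho_{n-1}\|+h^3\|V_n\|\big).$$
Since $\rho_0=O(h\|V_0\|)$, the claim follows for any $\theta\in(|\beta|,1)$. ∎

A smooth conserved quantity $I$ of the flow satisfies $\nabla I\cdot V=0$ and $\nabla^2I[V,V]=-\nabla I\cdot JV$. Lemma C.1 therefore gives
$$I(z_{n+1})-I(z_n)=\eta^2\,\nabla I\cdot W+O\big(\varepsilon_n\|V\|(\|\nabla I\|+\|V\|)\big),$$
where the right side is evaluated at $z_n$ and
$$W=(\iota N-aJ)V=\big(-ay^2Q^2x+aFQx,\ \ (a-\iota)\,y\|Qx\|^2\big).$$

We need two derivatives of $U$. The first is $\nabla U\cdot Qx=F$. For the second, write $U=\frac14(\|x\|^2-\|e^{-rQ}x\|^2)-r$. Its partial derivative in $r$ at fixed $x$ is $F(u)=0$, so $\nabla U\cdot Q^2x=\frac12(\|Qx\|^2-\sigma^2)$.

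Using (12) and $\|\nabla H\|=O(\sqrt H)$, we obtain
$$u_{n+1}-u_n=-\eta^2a\,y^2g(u)+O\big(\varepsilon_n\sqrt H\big),\tag{13}$$
$$H_{n+1}-H_n=\eta^2\Big[aF^2+(a-\iota)y^2\|Qx\|^2-\tfrac a2\,y^2\big(\|Qx\|^2-\sigma^2\big)\Big]+O(\varepsilon_nH).\tag{14}$$

### C.3 The Averaged System

Averaging (13) and (14) over orbits gives, in the slow time $t=\eta^2n$,
$$\dot u=-a\langle y^2\rangle g(u),\qquad \dot H=\langle y^2\rangle\Big[2b\,\omega^2-\tfrac a2(\omega^2-\sigma^2)\Big].\tag{15}$$
We solve this system here and justify it in Appendix C.4. Since $z_0$ is not an equilibrium, $H_0>0$. While $H>0$, change time by $ds=|a|\langle y^2\rangle\,dt$.

For EG, $u=\phi_{-s}(u_0)$ and $dH/ds=-\frac32\omega^2-\frac12\sigma^2\le-4q_-$. So $H$ reaches zero at a finite time $s_*>0$.

For Alt-HB, $u=\phi_s(u_0)$ regardless of $\beta$, and
$$\frac{dH}{ds}=-\Lambda\omega^2-\tfrac12(\omega^2-\sigma^2),\qquad \Lambda=\frac{4|\beta|}{1+\beta}.\tag{16}$$
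By (11),
$$-2q_+\Lambda-cH\ \le\ \frac{dH}{ds}\ \le\ -2q_-\Lambda+\tfrac12(\sigma^2-2q_-).$$
By Appendix C.1, the last term has a finite integral $C_0$ over $s\ge0$, which does not depend on $\beta$. Hence $H$ stays bounded and reaches zero at a time $s_*=s(\beta)$ with
$$\frac1c\log\Big(1+\frac{cH_0}{2q_+\Lambda}\Big)\ \le\ s(\beta)\ \le\ \frac{H_0+C_0}{2q_-\Lambda}.$$
As $\beta$ increases from $-1$ to $0$, $\Lambda$ decreases from $\infty$ to $0$. This gives the two stated limits of $s(\beta)$.

For strict monotonicity, take $\Lambda_1>\Lambda_2$. The right side of (16) is strictly decreasing in $\Lambda$, so the solutions satisfy $H^{(1)}<H^{(2)}$ for $s>0$ as long as $H^{(1)}>0$. Thus $H^{(1)}$ vanishes no later than $H^{(2)}$.

Suppose that they vanished at the same time. By (11), their limiting slopes there would be $-\Lambda_1\sigma^2<-\Lambda_2\sigma^2$. This would force $H^{(1)}>H^{(2)}$ just before that time, a contradiction.

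### C.4 Convergence of the Algorithm

Fix $\beta$; constants may now depend on it. Below, $\pm$ is $+$ for Alt-HB and $-$ for EG.

**Away from equilibrium.** Fix $s_1\in(0,s_*)$, and let $t_1<\infty$ be the corresponding slow time. Choose a region $\{H_-\le H\le H_+\}$ with $H_->0$ whose interior contains the solution of (15) on $[0,t_1]$. Stop the iterates if they leave this region.

Up to step $n_1=\lfloor t_1/\eta^2\rfloor$, the errors in (13) and (14) sum to $O(h)$. Up to that error, the paths $t\mapsto(u_n,H_n)$ are uniformly Lipschitz, so they have uniform limit points as $h\to0$.

Split time into blocks of $\lfloor L/\eta\rfloor$ steps. By Lemma C.1 and Grönwall's inequality, the iterates in each block follow a gradient-flow orbit with error $O_L(h)$. The periods are bounded in the region. The block averages of the main terms of (13) and (14), divided by $\eta^2$, therefore differ from their orbit averages by $O(1/L)+O_L(h)$.

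Letting $h\to0$ and then $L\to\infty$, we see that every limit point solves (15) until it leaves the interior of the region. By uniqueness it never leaves. Hence
$$(u_{n_1},H_{n_1})\longrightarrow\big(\phi_{\pm s_1}(u_0),\,H(s_1)\big)\qquad\text{as }h\to0.$$

**Near equilibrium.** For $n\ge n_1$ and small $h$, we have $\varepsilon_n=O(h^3)$. Let $\tilde H=H-\iota\eta f/2$. Since $f=O(H)$, we have $\tilde H=(1+O(h))H$. By Lemma C.1,
$$f(z_{n+1})-f(z_n)=\eta\big(F^2-y^2\|Qx\|^2\big)+O(h^2H_n).$$
Combine this with (14), using $\|V\|^2=F^2+y^2\|Qx\|^2$:
$$\tilde H_{n+1}-\tilde H_n=\eta^2\Big[b\|V_n\|^2+O\big(H_n^{3/2}+hH_n\big)\Big].$$
Since $b<0$, there are $\delta,c'>0$, independent of $h$ and $s_1$, such that $\tilde H_{n+1}\le(1-c'\eta^2)\tilde H_n$ whenever $\tilde H_n\le\delta$ and $h$ is small.

Choose $s_1$ with $H(s_1)<\delta/2$. For small $h$, the energy then decays geometrically from step $n_1$ onward, and (13) gives
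$$\sum_{n\ge n_1}\|u_{n+1}-u_n\|\le C\sum_{n\ge n_1}\big(\eta^2H_n+h^3\sqrt{H_n}\big)\le C'\big(H_{n_1}+h\big).$$
So $u_n$ converges and $H_n\to0$. That is, $z_n$ converges to an equilibrium $(x_\infty,0)$, and
$$\limsup_{h\to0}\big\|x_\infty-\phi_{\pm s_1}(u_0)\big\|\le C'H(s_1).$$
Letting $s_1\uparrow s_*$ gives $x_\infty\to\phi_{\pm s_*}(u_0)$ as $h\to0$. The remaining claims follow from Appendices C.1 and C.3. ∎
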